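\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\at}[1]{\langle #1 \rangle}

\title{A Short Analysis of Greedy Feature Group Sequencing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Hu, Grubb, Bagnell and Hebert that cost-sensitive
group versions of Orthogonal Matching Pursuit (OMP) and Forward Regression (FR),
after spending $B$, explain more than a $1-e^{-\gamma B/K}$ fraction of the
variance that can be explained at cost $K$. The usual proofs bound the gap to
the optimum and the greedy gain separately by gradient norms. We instead move
one group of coefficients at a time a fraction $\gamma$ of the way toward the
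competing model, and add up the gains. One inequality then handles both
algorithms, with the original constant. We also give a short proof of the same
authors' guarantee at all budgets, with a better constant.
\end{abstract}

\section{INTRODUCTION AND BACKGROUND}

An anytime linear predictor computes groups of features in a fixed order. When
it is stopped, it answers with the best linear model on the groups it has
finished. \citet{hu} choose the order greedily and show that each prefix competes
with every other selection of groups. This note gives a simpler proof of that
result.

Formally, the data are a matrix $X\in\R^{n\times D}$ and a response
$Y\in\R^n$. The columns of $X$ are partitioned into $J$ groups, and group $g$ costs
$c(g)>0$. A collection $A$ of groups costs $c(A)=\sum_{g\in A}c(g)$. For a
regularization constant $\lambda\ge0$, its explained variance is
\begin{equation}
F(A)=\max_{w\text{ supported on }A} f(w),\qquad
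f(w)=\frac{\|Y\|^2-\|Y-Xw\|^2}{2n}-\frac{\lambda}{2}\|w\|^2 .
\end{equation}
Thus $F$ is nondecreasing and $F(\emptyset)=0$. For a sequence $S$ of groups,
$S_j$ denotes its first $j$ groups and $S_{\at{K}}$ its longest prefix of cost
at most $K$. The goal is to compare prefixes of the greedy sequence $G$ with
$S_{\at{K}}$.

Such comparisons usually start by showing that each greedy step closes a
definite share of the remaining gap. A standard recurrence then finishes the
proof \citep{nwf,streeter}. The analyses differ in how they treat the single
step. For individual features of unit cost, \citet{das} bound a submodularity
ratio through eigenvalues of residual covariance matrices. \citet{hu} handle FR
by appeal to that analysis. For OMP they combine two Taylor expansion lemmas, a
block matrix inverse, and two spectral lemmas of Das and Kempe.

The simplest earlier route that we know is that of \citet{elenberg}, which is
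related to the analysis of \citet{ssz}. It is stated for unit costs but adapts
to groups with costs, and it remains in use for blocks of coefficients
\citep{vonmises}. It has two halves. The first bounds the gap from above by a
squared gradient norm, by maximizing a quadratic majorant and using that the
gradient vanishes on the selected features. The second bounds the gain of a
feature from below by its squared gradient. The halves are then combined,
directly for OMP and through the submodularity ratio for FR.

Our proof compares the gains with the gap directly, by evaluating them at
explicit trial points. The device is borrowed from convex optimization:
\citet{rt} analyze randomized block coordinate descent by testing a separable
model on the segment from the current point to the global optimum. We aim the
segment at the competing sparse model, so that only the groups of that model can
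contribute. We also use the known fact that, on a quadratic, a suitably scaled
largest-gradient rule selects the best single-block update
(see \citealp{nutini}, and the projection view of OMP in \citealp{hu}).

\paragraph*{Contributions}
\begin{itemize}
\item We prove the main theorem of \citet{hu} for OMP and FR together, with
arbitrary groups, costs, regularization and budgets (Section~\ref{sec:analysis}).
No outside result is used. Appendix~\ref{app:glm} covers their extension to
generalized linear models.
\item We replace the three-case analysis of their Doubling Algorithm by an
argument about the last selected group, and improve its constant
(Section~\ref{sec:all}). This part is independent of the first.
\end{itemize}

\section{THE TWO GREEDY METHODS}
\label{sec:method}

Let $C=\frac1nX^TX+\lambda I$, let $\lambda^*$ be the least eigenvalue of
$\frac1nX^TX$, and put
\[
\gamma=\frac{\lambda^*+\lambda}{1+\lambda},
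\qquad\text{so that}\qquad C\succeq\gamma(1+\lambda)I .
\]
As in \citet{hu}, we take $\gamma>0$ and the groups to be whitened:
$\frac1nX_g^TX_g=I$ for the columns $X_g$ of each group $g$. Write $w(A)\in\R^D$
for the maximizer that defines $F(A)$. For $d\in\R^D$, write $d_g$ for $d$ with
its entries outside $g$ set to zero.

Both methods start from $G_0=\emptyset$ and append an unselected group $g_j$ at
step $j$. Let $w=w(G_{j-1})$ be the current model and $b=\frac1nX^TY-Cw$.
Expanding $f$, we find that an update $d$ gains
\begin{equation}
\label{eq:h}
h(d):=f(w+d)-f(w)=b^Td-\tfrac12d^TCd,
\qquad\text{and}\qquad
h(d_g)=b^Td_g-\tfrac{1+\lambda}{2}\|d_g\|^2
\end{equation}
by whitening. The selection rules are as follows, with ties broken arbitrarily.
\begin{itemize}
\item \textbf{CS-G-FR} maximizes $\big(F(G_{j-1}\cup\{g\})-F(G_{j-1})\big)/c(g)$.
\item \textbf{CS-G-OMP} maximizes $\|b_g\|^2/c(g)$. By \eqref{eq:h}, the best
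update supported on $g$ gains $\|b_g\|^2/(2+2\lambda)$. So this rule maximizes
$h(z)/c(g)$ jointly over unselected groups $g$ and updates $z$ supported on $g$.
\end{itemize}
For either method, we denote the rate achieved at step $j$ by
\[
\rho_j=\frac{F(G_j)-F(G_{j-1})}{c(g_j)}\ \ge\ 0 .
\]

\section{THEORETICAL ANALYSIS}
\label{sec:analysis}

This section proves the following two statements, which are Lemma~3.1 and
Theorem~3.2 of \citet{hu}. In both, $G$ is produced by either method, $S$ is any
sequence of groups, and $K>0$.

\begin{lemma}[main]
\label{lem:main}
For $j=1,\dots,J$, we have
$\gamma\,\big(F(S_{\at{K}})-F(G_{j-1})\big)\le K\rho_j$.
\end{lemma}

\begin{theorem}
\label{thm:main}
Suppose that $F$ is not identically zero, and let $B=c(G_L)$ with
$1\le L\le J$. Then
\[
F(G_{\at{B}})>\big(1-e^{-\gamma B/K}\big)\,F(S_{\at{K}}).
\]
\end{theorem}

If $F\equiv0$ or $L=0$, both sides vanish, so any strict inequality has to
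exclude these cases. The idea behind the lemma is that shrinking an update by
$\gamma$ scales its linear gain by $\gamma$ and its quadratic loss by $\gamma^2$.
The spare factor $\gamma$ pays for ignoring the correlations between groups.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $d=w(S_{\at{K}})-w$. By \eqref{eq:h} and $C\succeq\gamma(1+\lambda)I$,
\begin{equation}
\label{eq:key}
\gamma\,\big(F(S_{\at{K}})-F(G_{j-1})\big)
=\gamma\,h(d)
\le\gamma\,b^Td-\gamma^2\,\tfrac{1+\lambda}{2}\|d\|^2
=\sum_g h(\gamma d_g).
\end{equation}
For any update $z$ supported on one group $g$, the definition of $F$ gives
\begin{equation}
\label{eq:refit}
h(z)\le F(G_{j-1}\cup\{g\})-F(G_{j-1}).
\end{equation}
So a selected group contributes at most $0$ to the sum in \eqref{eq:key}. An
unselected group $g$ contributes at most $c(g)\rho_j$. Indeed, after division by
$c(g)$, OMP maximizes the left side of \eqref{eq:refit} and FR maximizes the
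right side, and at $g=g_j$ the right side is $\rho_j$. Finally, an unselected
group outside $S_{\at{K}}$ has $d_g=0$ and contributes nothing. The sum is
therefore at most $c(S_{\at{K}})\rho_j\le K\rho_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The gaps $\Delta_j=F(S_{\at{K}})-F(G_j)$ are nonincreasing, and the lemma reads
$\Delta_j\le(1-\gamma c(g_j)/K)\,\Delta_{j-1}$. If $\Delta_L>0$, it follows that
$0<\Delta_j<e^{-\gamma c(g_j)/K}\Delta_{j-1}$ for $1\le j\le L$. Hence
$\Delta_L<e^{-\gamma B/K}\Delta_0$, which is the claim. If $\Delta_L\le0$, we
need only $F(G_L)>0$. This follows from the lemma with $j=1$ and the set of all
groups as competitor.
\end{proof}

Compared with the route of \citet{elenberg}, the upper bound on the gap by a
gradient norm is gone. So are the maximization and the first-order optimality
condition used to prove it, and the separate argument for FR. A gradient norm
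appears only in Section~\ref{sec:method}, where it is needed to state and
interpret the OMP rule. In Appendix~\ref{app:glm} the same proof applies to
constrained models, where the gradient need not vanish on the selected groups
and a large gradient need not yield any gain.

\section{APPROXIMATION AT ALL BUDGETS}
\label{sec:all}

Theorem~\ref{thm:main} concerns budgets at which a group has just been
completed. For the other budgets, \citet{hu} introduce the \emph{Doubling
Algorithm}. It applies the FR rule to a restricted set of candidates: at step
$1$, the groups of minimum cost $c_{\min}$, and at step $j\ge2$, the unselected
groups of cost at most $c(G_{j-1})$. Hence $c(G_j)\le2c(G_{j-1})$ for $j\ge2$.

We keep their two hypotheses. First, the instance is \emph{doubling capable}: a
candidate exists whenever some group is unselected. Second, for some
$\beta\in(0,1]$, all $A'\subseteq A$ and all groups $g$,
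\begin{equation}
\label{eq:approx}
\beta\,\big(F(A\cup\{g\})-F(A)\big)\le F(A'\cup\{g\})-F(A').
\end{equation}
They call this constant $\gamma$ too; we rename it to keep the two apart.

\begin{theorem}
\label{thm:all}
Under these hypotheses, the sequence $G$ of the Doubling Algorithm satisfies,
for every $B\ge c_{\min}$ and every sequence $S$,
\[
F(G_{\at{B}})\ge\frac{2\beta^2}{1+2\beta}\,F(S_{\at{B/4}}).
\]
\end{theorem}

Since $\frac{2\beta^2}{1+2\beta}>\frac{\beta^2}{1+\beta}>1-e^{-\beta^2/(1+\beta)}$,
this improves the factor in their Theorem~4.3. At $\beta=1$ the factor rises
from about $0.39$ to $2/3$.

\begin{proof}
Put $K=B/4$ and $G_{\at{B}}=G_L$. The claim is clear if $L=J$. Otherwise
$4K<c(G_{L+1})\le2c(G_L)$, so $c(G_L)>2K$. If $L=1$, this forces $S_{\at{K}}$ to
be empty, so assume $L\ge2$. Let $a=c(g_L)$.

We have $c(G_{L-1})\ge c(G_L)/2>K$, so every unselected group of $S_{\at{K}}$
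was a candidate at step $L$. Adding these groups to $G_{L-1}$ one by one and
applying \eqref{eq:approx} gives
$\beta\big(F(S_{\at{K}})-F(G_{L-1})\big)\le K\rho_L$. As $\beta\le1$,
\begin{equation}
\label{eq:last}
\beta F(S_{\at{K}})\le F(G_{L-1})+K\rho_L=F(G_L)+(K-a)\rho_L .
\end{equation}

Let $i$ be the first index with $c(G_i)\ge a$. Then $i<L$, because $g_L$ was a
candidate at step $L$. Also $c(G_i)\le2a$, by doubling if $i\ge2$ and because
$c_{\min}\le a$ if $i=1$. At every step $j$ with $i<j\le L$ the group $g_L$ was
a candidate, so $\rho_j\ge\beta\rho_L$ by \eqref{eq:approx}. Therefore
\[
F(G_L)\ge\beta\rho_L\big(c(G_L)-c(G_i)\big)\ge2\beta(K-a)\rho_L .
\]
Substituting into \eqref{eq:last} yields
$\beta F(S_{\at{K}})\le\big(1+\frac1{2\beta}\big)F(G_L)$.
\end{proof}

\appendix

\section{Extension to Generalized Linear Models and Constraints}
\label{app:glm}

\citet{hu} also state their theorem for risks that are strongly convex and
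smooth in the norm defined by $C$. In our notation, $f(w)$ is the decrease in
risk from the zero model, and there are constants $0<m\le M$ with
\begin{equation}
\label{eq:curv}
\tfrac m2\,d^TCd\ \le\ f(w)+\nabla f(w)^Td-f(w+d)\ \le\ \tfrac M2\,d^TCd
\qquad\text{for all }w,d .
\end{equation}
For vector responses, $w$ and $d$ are matrices with $D$ rows, and products such
as $d^TCd$ are read as their traces.

We allow in addition a penalty $\psi(w)=\sum_g\psi_g(w_g)$, where each $\psi_g$
is closed and convex, takes values in $\R\cup\{+\infty\}$, and vanishes at $0$.
Sign constraints and $L_1$ penalties are examples. Define $F(A)$ and $w(A)$ by
maximizing $f-\psi$ over models supported on $A$. At step $j$, with
$w=w(G_{j-1})$ and $b=\nabla f(w)$, set
\[
h(z)=b^Tz-\tfrac{M(1+\lambda)}2\|z\|^2-\psi(w+z)+\psi(w)
\]
for $z$ supported on one group. FR is unchanged, and OMP again maximizes
$h(z)/c(g)$. When $\psi=0$, this is the rule $\|b_g\|^2/c(g)$ of \citet{hu}.

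\begin{theorem}
In this setting, Lemma~\ref{lem:main} and Theorem~\ref{thm:main} hold with
$\gamma=\frac{m(\lambda^*+\lambda)}{M(1+\lambda)}$.
\end{theorem}

\begin{proof}
The upper bound in \eqref{eq:curv} and whitening give \eqref{eq:refit}.
Whitening also gives $\lambda^*\le1$, so $\gamma\le1$. With
$d=w(S_{\at{K}})-w$, convexity therefore yields
$\psi_g(w_g+\gamma d_g)-\psi_g(w_g)\le\gamma\big(\psi_g(w_g+d_g)-\psi_g(w_g)\big)$.
Using the lower bound in \eqref{eq:curv} and then this inequality,
\begin{align*}
\gamma\big(F(S_{\at{K}})-F(G_{j-1})\big)
&\le\gamma\,b^Td-\gamma^2\,\tfrac{M(1+\lambda)}2\|d\|^2
   -\gamma\big(\psi(w+d)-\psi(w)\big)\\
&\le\sum_g h(\gamma d_g),
\end{align*}
which is the conclusion of \eqref{eq:key}. The rest of the two proofs in
Section~\ref{sec:analysis} uses only \eqref{eq:refit}, the selection rules,
$h(0)=F(\emptyset)=0$ and the monotonicity of $F$, so it applies unchanged.
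\end{proof}

\end{document}
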